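# Optimal Linear Bandits with Switching Costs: $d^{3/4}\sqrt{T\log T}$ Regret on the Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the price of changing actions in adversarial linear bandits on the Euclidean ball, in every dimension. In dimension $d\ge2$, with horizon $T$, oblivious losses and a unit charge per switch, the minimax regret is
$$\Theta\Big(\min\Big\{T,\ d^{1/3}T^{2/3},\ d^{3/4}\sqrt{T\log(2+T/d^{5/2})}\Big\}\Big).$$
More generally, we find the minimax regret up to universal constants for every switching cost and every switching budget. The tradeoff has a phase transition at $d^2$ switches. Below it, blocking is optimal up to a logarithm. Above it, blocking loses a polynomial factor. Our learner explores by detours along random directions, and bets on its observations during each detour. The winnings cancel the variance of the loss estimate. Up to a logarithm, the upper bounds extend to all symmetric strongly convex action sets. The lower bound uses random pulses whose duration decreases with their size, so that large observations cannot be exploited.

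## 1 Introduction

A decision is often a vector that is expensive to change. Examples are the weights of an antenna array under a power constraint and a portfolio under a bound on its variance. When only the outcome of the chosen vector is observed, each new direction to be measured requires a change. It is then natural to ask how many changes are needed to learn in dimension $d$. We answer this question for linear losses chosen by an oblivious adversary.

Let $T\ge1$ and $d\ge2$, and let $\mathcal X\subset\mathbb R^d$ be a convex body with $\mathcal X=-\mathcal X$. Put $\|\ell\|=\max_{x\in\mathcal X}\langle x,\ell\rangle$. We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for its unit ball. Before play, the adversary fixes $\ell_1,\dots,\ell_T$ with $\|\ell_t\|\le1$. In round $t$, a randomized learner $\mathcal A$ plays $x_t\in\mathcal X$ and sees only $\langle x_t,\ell_t\rangle$. Set
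$$R_T=\mathbb E\sum_{t=1}^T\langle x_t,\ell_t\rangle-\min_{x\in\mathcal X}\sum_{t=1}^T\langle x,\ell_t\rangle,\qquad N_T=\sum_{t=2}^T\mathbf 1\{x_t\ne x_{t-1}\}.$$
The minimax values with switching cost $\lambda$ and with switching budget $S$ are
$$\mathcal V(\lambda)=\inf_{\mathcal A}\sup_\ell\,(R_T+\lambda\,\mathbb EN_T),\qquad \mathcal R(S)=\inf_{\mathcal A:\ N_T\le S\text{ always}}\ \sup_\ell R_T .$$

For $\mathcal X=\mathbb B$ and free switching, Bubeck, Cesa-Bianchi and Kakade [BCK12] obtained regret $O(\sqrt{dT\log T})$. Running their algorithm on blocks of rounds [ADT12] gives $\mathcal R(S)=\widetilde O(T\sqrt{d/S})$ for $S\le T$, and $\mathcal V(1)=\widetilde O(d^{1/3}T^{2/3})$. We know of no better published bounds. Throughout, $\Lambda=\log(2+T/d)$, and $c,C$ denote positive universal constants.

**Theorem 1.** Let $\mathcal X=\mathbb B$. For all $T\ge1$, $d\ge2$ and $\lambda>0$, we have $cG(\lambda)\le\mathcal V(\lambda)\le CG(\lambda)$, where
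$$G(\lambda)=\min\Big\{T,\ \sqrt{dT\Lambda}+\min\Big\{(\lambda d)^{1/3}T^{2/3},\ d^{3/4}\sqrt{\lambda T\log\big(2+T/(\lambda d^{5/2})\big)}\Big\}\Big\}.$$

For $\lambda=1$ the term $\sqrt{dT\Lambda}$ can be dropped, which gives the formula in the abstract.

**Theorem 2.** Let $\mathcal X=\mathbb B$. For all $T\ge1$, $d\ge2$ and $S>0$, we have $cF(S)\le\mathcal R(S)\le CF(S)$, where
$$F(S)=\min\Big\{T,\ \sqrt{dT\Lambda}+T\min\Big\{\sqrt{\frac dS},\ \frac{d^{3/2}}S\log\Big(2+\frac S{d^2}\Big)\Big\}\Big\}.$$
The lower bound holds even if only $\mathbb EN_T\le S$ is required.

Up to a logarithm, the ball is the hardest symmetric strongly convex set. Call $\mathcal X$ *$\beta$-curved* if $f(y)=\frac12\|y\|^2$ is differentiable and
$$\Delta_y(z):=f(y+z)-f(y)-\langle\nabla f(y),z\rangle\le\tfrac\beta2\|z\|^2\quad\text{for all }y,z.$$
This is the dual form of strong convexity. For $1<p\le2$, the $\ell_p$ and Schatten-$p$ balls are $1/(p-1)$-curved [BCL94].

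**Theorem 3.** If $\mathcal X$ is $\beta$-curved, then $\mathcal V(\lambda)\le C\beta\log(2dT)\,G(\lambda)$ and $\mathcal R(S)\le C\beta\log(2dT)\,F(S)$.

**Blocking stops being optimal at $d^2$ switches.** For $T\ge d^3$, Theorem 2 has four regimes.

| Budget | Minimax regret |
|---|---|
| $S\le d$ | $T$ |
| $d\le S\le d^2$ | $T\sqrt{d/S}$ |
| $d^2\le S\le d\sqrt{T\log T}$ | $d^{3/2}T\log(2+S/d^2)/S$ |
| $S\ge d\sqrt{T\log T}$ | $\sqrt{dT\log T}$ |

Thus $\Theta(d\sqrt{T\log T})$ switches are necessary and sufficient for the unconstrained rate, and a unit switching cost multiplies that rate by $\Theta(d^{1/4})$. The third regime has no counterpart for multi-armed bandits, where the regret decays as $S^{-1/2}$ at all budgets, up to logarithms [AT18].

Our starting point is Gan's detour [Gan26]. It is a temporary change of action inside a block, whose effect on the loss cancels part of the variance of the estimate. On the ball the cancellation is far stronger, and its exact strength sets the exponent $3/4$. Section 3 presents the learner. Section 4 proves the matching lower bound.

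## 2 Related work

**Switching costs.** For $K$ arms, Dekel, Ding, Koren and Peres [DDKP14] showed that blocking is optimal up to logarithms. Gan [Gan26] found the exact order $K^{1/3}T^{2/3}/\log^{2/3}(2+T/K)$ for $K\le T$. Cesa-Bianchi et al. [CC+26] identified the feedback graphs that allow $\widetilde O(\sqrt T)$ regret with switching costs. Both of these papers pay for variance by reacting to observations within a block, and we take this principle from them. Both treat finite action sets.

Under full information, switching limits were studied in [GVW10, AT18, SK21] for oblivious adversaries and in [CYLK20] for adaptive ones. Our rule for changing signs is the lazy coupling of [GVW10]. Repeating a random loss over an epoch is the usual source of lower bounds in that literature.

**Linear bandits on curved sets.** Regret $\widetilde O(\sqrt{dT})$ is known for the ball [BCK12], for $\ell_p$ balls with $1<p\le2$ [BCL18], and for smooth strongly convex bodies [KRdP21]. Mayo [May26] gave a high-probability bound on the ball. Lower bounds appear in [Sha15, JBIC26]. None of these works charges for switches.

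As in [BCK12], our potential keeps the mean action away from the boundary and spends the slack on exploration. Exploration along a Hessian ellipsoid goes back to [AHR08]. Betting along the derivative of a convex function is standard [MA13]. The link between exploration and estimation on the sphere, used in Lemma 11, comes from [RT10].

## 3 The upper bound

### 3.1 Key ideas

**A detour that pays for its estimate.** Playing $u$ or $-u$ reveals the same number $h_t=\langle u,\ell_t\rangle$. While measuring along $u$, the learner may therefore choose the sign freely. Let $W_t=h_1+\dots+h_t$. If the mean sign in round $t$ is $-\eta W_{t-1}$, the expected loss over $m$ rounds is
$$-\eta\sum_{t\le m}W_{t-1}h_t=-\frac\eta2W_m^2+\frac\eta2\sum_{t\le m}h_t^2 .$$
The loss estimate is a multiple of $W_mu$, so its second moment is also a multiple of $\mathbb EW_m^2$.

**The size of the bet.** For a random direction, $h_t$ has order $d^{-1/2}$. We can therefore take $\eta\approx\sqrt d/m$ and still reverse the sign only $O(1)$ times on average. If $w$ is the average loss vector during the detour, the winnings have order $m|w|^2/\sqrt d$.

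In a block of length $B$, the variance costs $dB^2|w|^2/\rho$, where $\rho$ is the size of the cumulative estimate. So the detour must fill a fraction $d^{3/2}B/\rho$ of the block. Integrating this fraction over $\rho$ gives regret $d^{3/2}B$ times a logarithm, with $O(T/B)$ switches.

### 3.2 The algorithm

Assume that $f$ is differentiable, and let $u$ be uniform on the Euclidean unit sphere. We say that $\mathcal X$ has *design constant* $\kappa\ge1$ if for every $y$ there is an invertible matrix $A=A(y)$ with
$$|A^\top\ell|\le\|\ell\|,\qquad \mathbb E\,\Delta_y\big(dB\langle u,w\rangle A^{-\top}u\big)\le\kappa d\,(B^2|w|^2+1)\tag{3.1}$$
for all $\ell\in\mathbb R^d$, $|w|\le1$ and $1\le B\le T$. The first condition says that $A\mathbb B\subseteq\mathcal X$. On the ball, $\Delta_y(z)=|z|^2/2$, so $A=I$ and $\kappa=1$ work. Lemma 7 treats other sets.

**Block routine.** For a detour of length $m$, the target mean of the sign is
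$$p(W)=-\tfrac12\operatorname{clip}(\sqrt d\,W/m),$$
where clip is the projection onto $[-1,1]$.

> **Algorithm 1: a block with one detour.** Inputs: $B$, $m$, a base action $\bar x$ and a detour action $v$.
> 1. Draw $U$ uniformly from $\{0,\dots,B-1\}$ and let $\mathcal I=\{t:(t-U)\bmod B<m\}$. Set $W=0$ and draw a uniform sign $\zeta$.
> 2. For $t=0,\dots,B-1$, play $\bar x$ if $t\notin\mathcal I$. If $t\in\mathcal I$:
>    - play $\zeta v$ and recover $h_t=\langle v,\ell_t\rangle$ from the observation;
>    - reverse $\zeta$ with probability $\big(\zeta\,(p(W)-p(W+h_t))\big)_+\big/\big(1+\zeta p(W)\big)$;
>    - replace $W$ by $W+h_t$.
> 3. Return $W$.

**Parameters and update.** Suppose $T\ge12$, and fix an integer $1\le Q\le\lceil d\sqrt{T\Lambda}\rceil$, which will bound the number of blocks. Put
$$a=\sqrt{dT/\Lambda},\quad b_0=T\min\{\sqrt{d/Q},\,d^{3/2}/Q\},\quad b=144\kappa b_0,\quad \rho_0=4(a+b),\quad \rho_1=T/\sqrt d .$$
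For $\rho\ge\rho_0$, define the slack
$$\gamma(\rho)=\frac1T+\frac a\rho+\frac{b\rho_1}{\rho(\rho+\rho_1)}\in\Big[\frac1T,\frac13\Big].$$
Let $\rho(y)=\sqrt{\rho_0^2+\|y\|^2}$, and define the potential
$$\Psi(y)=\int_{\rho_0}^{\rho(y)}(1-\gamma(r))\,dr .$$

> **Algorithm 2: the learner.** Set $y=0$ and extend the losses by zeros after round $T$. While rounds remain:
> 1. Put $\rho=\rho(y)$, $\gamma=\gamma(\rho)$, $B=\lceil\max\{T/Q,1/\gamma\}\rceil$ and $m=\lfloor\gamma B\rfloor$.
> 2. Put $A=A(y)$ and draw $u$ uniformly from the unit sphere.
> 3. Run Algorithm 1 with $\bar x=\nabla\Psi(y)/(1-m/B)$ and $v=Au$, obtaining $W$.
> 4. Set $g=(dB/m)\,W A^{-\top}u$ and replace $y$ by $y-g$.

Since $\nabla f(y)\in\|y\|\mathcal X$, we have $\nabla\Psi(y)=(1-\gamma)\nabla f(y)/\rho\in(1-\gamma)\mathcal X$. Hence $\bar x\in\mathcal X$. Also $m\ge\max\{1,\gamma B/2\}$ and $B\le T$. There are at most $\min\{Q,T\}$ blocks, of total length at most $2T$. On the ball, a round takes $O(d)$ operations.

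### 3.3 Estimates within a block

Fix the history before a block. Let $L$ be the sum of the loss vectors in the block, and put
$$w=\frac1m\sum_{t\in\mathcal I}A^\top\ell_t .$$
Then $|w|\le1$, the vector $w$ is independent of $u$, and the returned value is $W=m\langle u,w\rangle$.

**Lemma 4 (Loss estimate).** We have $\mathbb Eg=L$ and $\mathbb E\Delta_y(-g)\le\kappa d(B^2\,\mathbb E|w|^2+1)$.

*Proof.* We have $g=dB\langle u,w\rangle A^{-\top}u$. Its mean over $u$ is $(B/m)\sum_{t\in\mathcal I}\ell_t$, and each round lies in $\mathcal I$ with probability $m/B$. The second claim is (3.1) applied to $-w$. ∎

**Lemma 5 (Loss and switches of a detour).** The loss in the block satisfies
$$\mathbb E\sum_t\langle x_t,\ell_t\rangle\le\langle\nabla\Psi(y),L\rangle-\frac{m\,\mathbb E|w|^2}{18\sqrt d}+\frac1{4\sqrt d}.$$
The number $N$ of sign reversals satisfies $\mathbb EN\le1$ and $\mathbb EN^2\le2$.

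*Proof. Loss.* The base action is played in each round with probability $1-m/B$, so it contributes $\langle\nabla\Psi(y),L\rangle$.

Condition on $u$ and $\mathcal I$. The numbers $h_t$, and hence all values of $W$, are then fixed. If $\zeta$ has mean $p$, the reversal step moves mass $|p-p'|/2$ in the direction that makes its mean the new target $p'$. So $\zeta$ always has mean $p(W)$.

Let $\Phi(W)=-\int_0^Wp$. Its derivative is $\sqrt d/(2m)$-Lipschitz, so
$$p(W)h\le\Phi(W)-\Phi(W+h)+\frac{\sqrt d}{4m}h^2 .$$
Summing, the conditional expected loss of the detour is at most
$$-\Phi(m\langle u,w\rangle)+\frac{\sqrt d}{4m}\sum_{t\in\mathcal I}h_t^2 .$$
By (3.1), $\mathbb E_uh_t^2=|A^\top\ell_t|^2/d\le1/d$. The last term therefore has mean at most $1/(4\sqrt d)$.

Put $\xi=\sqrt d\langle u,w\rangle$. Then $\mathbb E_u\xi^2=|w|^2$ and $\mathbb E_u\xi^4\le3|w|^4\le3|w|^2$. Moreover
$$\Phi(m\langle u,w\rangle)\ge\frac m{4\sqrt d}\min\{\xi^2,|\xi|\}\ge\frac m{12\sqrt d}\Big(\xi^2-\frac{\xi^4}9\Big),$$
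where the second inequality is checked separately for $|\xi|\le3$ and $|\xi|>3$. The mean of the right side over $u$ is at least $m|w|^2/(18\sqrt d)$.

*Switches.* Since $|p|\le1/2$, the reversal probability in round $t$ is at most $\sqrt d|h_t|/m$, whatever the current sign. Let $q$ be the sum of these bounds over $\mathcal I$. Given $u$ and $\mathcal I$, the first two moments of $N$ are at most $q$ and $q+q^2$. Cauchy–Schwarz gives $\mathbb Eq^2\le(d/m)\,\mathbb E\sum_{t\in\mathcal I}h_t^2\le1$. ∎

### 3.4 Bounds for the updates

**Lemma 6 (Potential).** The function $\Psi$ is convex, $\Psi(0)=0$, and
$$\Psi(y+z)\le\Psi(y)+\langle\nabla\Psi(y),z\rangle+\Delta_y(z)/\rho(y).\tag{3.2}$$
If $\|y\|\le T$, then
$$\|y\|-\Psi(y)\le\rho_0+1+a\log(1+T/a)+b\log(2+Q/d^2).\tag{3.3}$$

*Proof.* The function $\rho(y)$ is convex, and $1-\gamma$ is positive and increasing. Thus $\Psi$ is convex.

Write $\Psi=\chi\circ f$, so that $\chi'=(1-\gamma(\rho))/\rho$. This decreases in $\rho$, because $-\rho\gamma'(\rho)\le2\gamma\le1-\gamma$. Hence $\chi$ is concave, and
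$$\Psi(y+z)-\Psi(y)\le\chi'(f(y))\,\big(f(y+z)-f(y)\big).$$
This gives (3.2).

For (3.3), use $\|y\|\le\rho(y)\le\rho_0+T$ and
$$\int_{\rho_0}^{\rho_0+T}\gamma\le1+a\log(1+T/\rho_0)+b\log(1+\rho_1/\rho_0).$$
Finally, $\rho_0\ge a$ and $\rho_1/\rho_0\le\rho_1/b_0\le1+Q/d^2$. ∎

The next lemma is needed only for Theorem 3.

**Lemma 7 (Design).** A $\beta$-curved set has design constant $\kappa=C\beta\log(2dT)$.

*Proof.* Fix $y$, let $J=\lceil\log_2(2\sqrt d\,T)\rceil$, and define
$$\Gamma(z)=\sum_{j=0}^J4^{-j}\big(\Delta_y(2^jz)+\Delta_y(-2^jz)\big).$$
This function is convex and nonnegative, vanishes at $0$, and grows quadratically. With $\beta'=2(J+1)\beta$, it satisfies
$$\Gamma(z+h)\le\Gamma(z)+\langle\nabla\Gamma(z),h\rangle+\tfrac{\beta'}2\|h\|^2.\tag{3.4}$$
The function $\Delta_y$ is nondecreasing along rays from $0$. Choosing the least $j\ge0$ with $2^j\ge|\xi|$ therefore gives
$$\Delta_y(\xi z)\le(4\xi^2+1)\Gamma(z)\qquad(|\xi|\le2^J).\tag{3.5}$$

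Let $Z$ be a standard Gaussian vector, and let the matrix $M$ maximize $\beta'\log|\det M|-\mathbb E\Gamma(MZ)$. A maximizer exists by quadratic growth, and it is invertible. The first-order condition and Gaussian integration by parts give
$$\beta'I=\mathbb E[M^\top\nabla\Gamma(MZ)Z^\top]=\mathbb E[(ZZ^\top-I)\Gamma(MZ)].\tag{3.6}$$
The last matrix is the Hessian at $0$ of $h\mapsto\mathbb E\Gamma(M(Z+h))$. So (3.4) implies $|h|\le\|Mh\|$ for all $h$. Thus $A=M^{-\top}$ satisfies the first condition in (3.1).

By convexity and (3.6), $\mathbb E\Gamma(MZ)\le\mathbb E\langle\nabla\Gamma(MZ),MZ\rangle=\beta'd$. Using (3.6) again,
$$\mathbb E[\langle Z,w\rangle^2\Gamma(MZ)]\le2\beta'd|w|^2.$$
Take $u=Z/|Z|$. The event $\{|Z|^2\ge d/4\}$ is independent of $u$, and it has probability at least $3/16$ by the Paley–Zygmund inequality. On this event,
$$dB\langle u,w\rangle Mu=\xi MZ\quad\text{with}\quad|\xi|\le\min\{4B|\langle Z,w\rangle|,\ 2\sqrt d\,B\}.$$
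Now (3.5) yields
$$\tfrac3{16}\,\mathbb E\Delta_y(dB\langle u,w\rangle Mu)\le\mathbb E\big[(64B^2\langle Z,w\rangle^2+1)\Gamma(MZ)\big]\le128\beta'd(B^2|w|^2+1).\qquad∎$$

### 3.5 Proof of the regret bounds

**Proposition 8.** If $\mathcal X$ has design constant $\kappa$, then $\mathcal R(S)\le C\kappa F(S)$.

*Proof.* Playing $0$ throughout has regret at most $T$. This handles the first term of $F$, and the cases $T<12$ and $S<5$. Otherwise run Algorithm 2 with
$$Q=\min\{\lfloor S/5\rfloor,\lceil d\sqrt{T\Lambda}\rceil\}.$$

*One block.* By Lemmas 4 and 5 and (3.2), the expected loss of a block plus the expected change of $\Psi$ is at most
$$\Big(\frac{\kappa dB^2}\rho-\frac m{18\sqrt d}\Big)_++\frac{\kappa d}a+\frac1{4\sqrt d}.\tag{3.7}$$
If $1/\gamma\ge T/Q$, then $B\le2/\gamma\le2\rho/a$, and the first term is at most $2\kappa dB/a$. Otherwise $B\le2T/Q$, and there are three cases.

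- If $Q\le d^2$, then $\rho\ge b_0=T\sqrt{d/Q}$. The first term is at most $2\kappa Bb_0/T$.
- If $Q>d^2$ and $\rho\ge\rho_1$, it is at most $2\kappa Bd^{3/2}/Q=2\kappa Bb_0/T$.
- If $Q>d^2$ and $\rho<\rho_1$, then $\gamma\ge b/(2\rho)$, so $m\ge bB/(4\rho)$. The first term vanishes, because
$$\frac m{18\sqrt d}\ge\frac{2\kappa dTB}{Q\rho}\ge\frac{\kappa dB^2}\rho .$$

*All blocks.* The sum of (3.7) over the blocks is at most
$$\frac{5\kappa dT}a+4\kappa b_0+\frac Q{4\sqrt d}\le C\kappa(\sqrt{dT\Lambda}+b_0).$$
By Lemma 4, the final value of $y$ has mean $\bar y=-\sum_t\ell_t$. Its expected potential is at least $\Psi(\bar y)$ by convexity. The best fixed action has loss $-\|\bar y\|$. Adding (3.3), and using $\log(1+T/a)\le2\Lambda$, we obtain
$$R_T\le C\kappa\big(\sqrt{dT\Lambda}+b_0\log(2+Q/d^2)\big).$$
Considering $Q\le d^2$ and $Q>d^2$ separately gives
$$b_0\log(2+Q/d^2)\le2T\min\{\sqrt{d/Q},\ d^{3/2}\log(2+Q/d^2)/Q\}.$$
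If $Q=\lfloor S/5\rfloor$, replacing $Q$ by $S$ on the right loses a factor of at most $10$. If $Q=\lceil d\sqrt{T\Lambda}\rceil$, the right side is $O(\sqrt{dT\Lambda})$.

*The budget.* Apart from sign reversals, a block has at most three switches: one at its start and two at the edges of $\mathcal I$. By Lemma 5, the total number of reversals is at most $Q$ plus a centered martingale of variance at most $2Q$. Hence $\mathbb P(N_T>5Q)\le2/Q$. Freeze the action once $5Q\le S$ switches have been made. This adds at most $4T/Q\le4b_0$ to the regret. ∎

*Proof of Theorem 3 and of the upper bounds in Theorems 1 and 2.* The budget bounds follow from Proposition 8, with $\kappa=1$ on the ball and with Lemma 7 in general. For switching costs, use $\mathcal V(\lambda)\le\min\{T,\mathcal R(S)+\lambda S\}$ with the two choices
$$S=(\sqrt d\,T/\lambda)^{2/3}\qquad\text{and}\qquad S=d^2\sqrt{x\log(2+x)},\quad x=\frac T{\lambda d^{5/2}}.$$
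They give the two terms of the inner minimum in $G(\lambda)$. ∎

## 4 The lower bound

Now $\mathcal X=\mathbb B$. We construct a distribution of loss sequences that does not depend on the learner, so we may assume that the learner is deterministic.

Suppose that a random vector of norm about one is repeated for $B$ rounds. A measurement typically reveals a component of size $d^{-1/2}$, so a switch should earn about $B/\sqrt d$. This suggests $B\approx\lambda\sqrt d$. Learning the mean from $T/B$ samples then costs $\sqrt{dBT}=d^{3/4}\sqrt{\lambda T}$.

This argument has a gap. The first measurement in each block is free, and the learner can wait for the blocks in which it is unusually large. We prevent this by making larger vectors last for fewer rounds.

### 4.1 The loss experiments

Put $\sigma=1/(8\sqrt d)$. For $|\mu|\le1/4$, let $\nu_\mu$ be the law $N(\mu,\sigma^2I)$ conditioned on $\mathbb B$. On $\mathbb B$, define
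$$\omega(\theta)=\exp\big(-(1-|\theta|^2)/(2\sigma^2)\big)\in(0,1].$$
We use one published inequality. A Gaussian with covariance $\sigma^2I$, conditioned on a convex set with nonempty interior, has covariance at most $\sigma^2I$ [BL76].

**Lemma 9.** Let $\theta\sim\nu_\mu$ and let $P$ be an orthogonal projection. Then
$$\mathbb E[\theta\mid P\theta]=P\theta+\big(1-\mathbb E[\omega\mid P\theta]\big)(I-P)\mu,\qquad \operatorname{Cov}(\theta\mid P\theta)\preceq\sigma^2I.$$
Moreover, $\mathbb E\omega\le16\sigma^2\le1/8$.

*Proof.* Given $P\theta$, the vector $Z=(I-P)\theta$ is a Gaussian with center $\mu'=(I-P)\mu$, conditioned on a ball. This gives the covariance bound.

The function $1-\omega$ vanishes on the boundary of that ball, and its gradient in $Z$ is $-\omega Z/\sigma^2$. Integration by parts gives
$$\mathbb E[(Z-\mu')(1-\omega)\mid P\theta]=-\mathbb E[\omega Z\mid P\theta].$$
This rearranges to the first claim.

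Before conditioning on $\mathbb B$, the event $|\theta|>1/2$ forces $|\theta-\mu|^2/\sigma^2>4d$. By Chebyshev's inequality, its probability is at most $2/(9d)$. Conditioning only lowers this probability. When $|\theta|\le1/2$, we have $\omega\le e^{-24d}$. Hence $\mathbb E\omega\le1/(4d)=16\sigma^2$. ∎

**Pulses.** A block has rounds $t=1,\dots,B$. Independently draw $\theta\sim\nu_\mu$ and $s$ uniform on $[1/2,1]$, and set
$$D=\lceil2B(1-s)\rceil,\qquad \ell_t=s\,\theta\,\mathbf 1\{t\le D\}.$$
Then $|\ell_t|\le1$. By Lemma 9 with $P=0$,
$$\mathbb E\sum_t\ell_t=B_\mu\,\mu,\qquad B_\mu=\mathbb E[sD]\,(1-\mathbb E\omega)\in[B/8,B].\tag{4.1}$$

Fix $\mu$ and the history before the block, so that $x_1$ is fixed. Let $N$ count the switches in rounds $2,\dots,B$. Put $\hat x=x_1/|x_1|$, or a fixed unit vector if $x_1=0$.

Let $P_0=0$. For $t\ge1$, let $P_t$ project onto the span of $\hat x,x_1,\dots,x_{\min\{t,D\}}$. Let $\mathcal G_t$ be generated by $s$ and $P_1\theta,\dots,P_t\theta$. It contains all that the learner has seen by round $t$.

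Each $P_t$ is $\mathcal G_{t-1}$-measurable. By induction, the law of $\theta$ given $\mathcal G_t$ is therefore $\nu_\mu$ conditioned on the corresponding affine slice. Lemma 9 gives
$$M_t:=\mathbb E[\theta\mid\mathcal G_t]=P_t\theta+c_t(I-P_t)\mu,\qquad c_t=1-\mathbb E[\omega\mid\mathcal G_t]\in[0,1].\tag{4.2}$$

Let $t\ge2$. If $x_t=x_{t-1}$, then $M_t=M_{t-1}$. Otherwise
$$M_t-M_{t-1}=(P_t-P_{t-1})(\theta-c_t\mu)+(c_t-c_{t-1})(I-P_{t-1})\mu .$$
This vector lies in a $\mathcal G_{t-1}$-measurable subspace of dimension at most two. Its conditional covariance is at most $\operatorname{Cov}(\theta\mid\mathcal G_{t-1})\preceq\sigma^2I$. Therefore
$$\mathbb E\big[|M_t-M_{t-1}|^2\mid\mathcal G_{t-1}\big]\le2\sigma^2\,\mathbf 1\{x_t\ne x_{t-1}\}\qquad(t\ge2).\tag{4.3}$$

**Lemma 10 (Gain per switch).** In one block,
$$\mathbb E\sum_{t=1}^B\langle x_1-x_t,\ell_t\rangle\le11B(\sigma+|\mu|)\,\mathbb EN .$$

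*Proof.* Let $\tau\in\{2,\dots,B\}\cup\{\infty\}$ be the round of the first switch, and put $z=s\langle\hat x,\theta\rangle$. Conditioning on $\mathcal G_{t-1}$ bounds the $t$-th term by $2\,\mathbb E[\mathbf 1\{\tau\le t\le D\}\,s|M_{t-1}|]$. By (4.2),
$$s|M_{t-1}|\le|z|+|\mu|+\sum_{r=2}^B|M_r-M_{r-1}|\qquad(t\ge2).$$
Using (4.3), the whole sum is at most
$$2\,\mathbb E\big[|z|\,(D-\tau+1)_+\big]+2B(|\mu|+\sqrt2\,\sigma)\,\mathbb EN.\tag{4.4}$$

Until it switches or the pulse ends, the learner sees the constant $|x_1|z$. Let $t_0=t_0(z)$ be the round of its first switch if this constant were shown throughout the block, with $t_0=\infty$ if there is none. Define
$$E=\{t_0\le B,\ D\ge t_0-1\}.$$
On $E$ we have $\tau=t_0$, and off $E$ we have $\tau>D$. Since $\mathbb P(E)\le\mathbb EN$, it suffices by (4.4) to prove
$$|z|\;\mathbb E[D-t_0+1\mid z,E]\le4B(\sigma+|\mu|).\tag{4.5}$$

This is immediate if $|z|\le2(\sigma+|\mu|)$, so assume otherwise. The density of $\langle\hat x,\theta\rangle$ at $r$ is proportional to $e^{-(r-\mu_1)^2/2\sigma^2}H(|r|)$, where $\mu_1=\langle\hat x,\mu\rangle$ and $H$ is nonincreasing. Given $z$, the density of $s$ is therefore proportional to
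$$s^{-1}e^{-(z/s-\mu_1)^2/2\sigma^2}\cdot H(|z|/s).$$
The second factor is nondecreasing in $s$. With $r=z/s$, the logarithmic derivative of the first factor is
$$\frac1s\Big(\frac{r(r-\mu_1)}{\sigma^2}-1\Big)\ge\frac{z^2}{4\sigma^2}.$$

Given $z$ with $t_0\le B$, the event $E$ is $\{s<s_0\}$, where $s_0=1-(t_0-2)/(2B)$. Conditionally on it, $s_0-s$ is dominated by an exponential variable of mean $4\sigma^2/z^2$. Also $D-t_0+1\le2B(s_0-s)$. So the left side of (4.5) is at most $8B\sigma^2/|z|\le4B\sigma$. ∎

### 4.2 Information in a phase

A *phase* consists of $n$ blocks. Its parameters are a unit vector $e$ and numbers $0<a\le1/8$ and $0<\varepsilon\le1$.

Put $h=\varepsilon/\sqrt{d-1}$. Draw $v\in e^\perp$ with independent coordinates in an orthonormal basis, each having density $h^{-1}\cos^2(\pi r/2h)$ on $[-h,h]$. Then $|v|\le\varepsilon$. Set
$$\mu=-a(e+v),\qquad x^\star=x^\star(v)=\frac{e+v}{|e+v|}.$$
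Thus $a\le|\mu|\le2a$. Given $v$, the blocks are independent pulses with parameter $\mu$. Let $x_{k,1}$ be the first action in block $k$, and let $N_k$ count the switches inside that block. Define
$$\mathcal E=\sum_{k=1}^n\mathbb E|x_{k,1}-x^\star|^2,\qquad \mathcal N=\sum_{k=1}^n\mathbb EN_k .$$

**Lemma 11.** There is a universal $c_0\in(0,1)$ such that $a^2\varepsilon^4n\le d$ implies $\mathcal E+\mathcal N\ge c_0n\varepsilon^2$.

*Proof.* We may assume $\mathcal E+\mathcal N\le n\varepsilon^2$. Let $\Pi$ project onto $e^\perp$.

*Estimation error.* We use the argument behind the van Trees inequality [GL95]. Let the transcript consist of the variables $s,P_1\theta,\dots,P_B\theta$ of all blocks. It is a function of the pairs $(\theta_k,s_k)$ that does not involve $v$.

Let $Z_0$ be the gradient of the log density of $v$, so that $\mathbb E|Z_0|^2=\pi^2(d-1)^2/\varepsilon^2$. The gradient in $v$ of the log density of $\theta_k$ is $-a\sigma^{-2}\Pi(\theta_k-M_{k,0})$. The density of $v$ vanishes on the boundary of its support. So for every bounded function $\hat v$ of the transcript, integration by parts in $v$ gives
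$$d-1=\mathbb E\Big\langle\hat v-v,\ Z_0-\frac a{\sigma^2}\sum_k\Pi(\theta_k-M_{k,0})\Big\rangle .$$
Conditioning on $v$ and the transcript replaces $\theta_k$ by $M_{k,B}$, because later blocks depend on $\theta_k$ only through the transcript of block $k$. Given $v$, the resulting summands are martingale differences. Cauchy–Schwarz yields
$$(d-1)^2\le\mathbb E|\hat v-v|^2\Big(\frac{\pi^2(d-1)^2}{\varepsilon^2}+\frac{a^2}{\sigma^4}\sum_k\mathbb E|\Pi(M_{k,B}-M_{k,0})|^2\Big).\tag{4.6}$$

*The free measurement.* Fix $v$ and the history before a block. By (4.2), and since $a,|\mu|\le1/4$,
$$|\Pi(M_1-\mu)|\le|\langle\hat x,\theta-\mu\rangle|\,|\Pi\hat x|+\tfrac14(1-c_1)(\varepsilon+|\Pi\hat x|).$$
Lemma 9 gives $\mathbb E\langle\hat x,\theta-\mu\rangle^2\le2\sigma^2$ and $\mathbb E(1-c_1)^2\le16\sigma^2$. Also
$$|\Pi\hat x|\le|\hat x-x^\star|+\varepsilon\le2|x_1-x^\star|+\varepsilon.$$
So $\Pi(M_1-\mu)$ has $L^2$ norm at most $\sigma(6|x_1-x^\star|+4\varepsilon)$. As $M_0$ is the mean of $M_1$,
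$$\mathbb E|\Pi(M_1-M_0)|^2\le52\sigma^2(|x_1-x^\star|^2+\varepsilon^2).$$

*Conclusion.* Adding the later increments from (4.3), the second term in the bracket of (4.6) is at most
$$52a^2\sigma^{-2}(\mathcal E+n\varepsilon^2+\mathcal N)\le Cda^2n\varepsilon^2\le Cd^2/\varepsilon^2 .$$
Hence $\mathbb E|\hat v-v|^2\ge c\varepsilon^2$ for every $\hat v$.

For a given $k$, let $\hat v$ minimize $|x^\star(\hat v)-x_{k,1}|$ over the unit ball of $e^\perp$. On the image of this ball, the inverse map $x\mapsto\Pi x/\langle e,x\rangle$ is $3$-Lipschitz. Thus $|\hat v-v|\le6|x_{k,1}-x^\star|$. Summing over $k$ gives $\mathcal E\ge cn\varepsilon^2$. ∎

### 4.3 From information to switching cost

We chain phases in which the signal grows while the uncertain angle shrinks. Define
$$\phi(x)=\min\{1,\sqrt{\log(2+x)/x}\}.$$
This function is nonincreasing, equals $1$ on $(0,1]$, and satisfies $\phi(Kx)\ge\phi(x)/\sqrt K$ for $K\ge1$.

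**Proposition 12.** Let $1\le B\le T$ be an integer, $0<\alpha\le1/8$ and $\lambda\ge0$. Suppose that $B=1$ or $23B(\sigma+\alpha)\le\lambda$. Then
$$\mathcal V(\lambda)\ge c\,\alpha T\,\phi\big(\alpha^2T/(dB)\big).$$

*Proof. One phase.* Let $a\le\alpha$ and $a^2\varepsilon^4n\le d$. For $x\in\mathbb B$,
$$\langle x-x^\star,\mu\rangle=|\mu|(1-\langle x,x^\star\rangle)\ge\tfrac a2|x-x^\star|^2.$$
By (4.1) and Lemmas 10 and 11,
$$\mathbb E\sum_t\langle x_t-x^\star,\ell_t\rangle+\lambda\mathcal N\ \ge\ \frac{Ba}{16}\,\mathcal E+\big(\lambda-11B(\sigma+2a)\big)\mathcal N\ \ge\ \frac{c_0}{16}Bna\varepsilon^2.\tag{4.7}$$
When $B=1$, the last step uses $\mathcal N=0$.

*Several phases.* Put $\delta=\sqrt{c_0/128}$. Run $J$ phases of $n$ blocks each, followed by zero losses. In phase $j$, take
$$\varepsilon_j=\delta^{j-1},\qquad a_j=a_1\delta^{-2(j-1)},\qquad e=x^\star_{j-1},$$
where $x_0^\star$ is a fixed unit vector. All parameters are drawn before the game, independently of the learner.

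Assume $a_1^2n\le d$ and $a_J\le\alpha$. Then (4.7) applies to each phase, conditionally on the earlier ones, and its right side equals $c_0Bna_1/16$.

Use $x_J^\star$ as the comparator. We have $|x_J^\star-x_j^\star|\le\sum_{i>j}\varepsilon_i\le2\delta\varepsilon_j$. By (4.1), its expected loss in phase $j$ exceeds that of $x_j^\star$ by at most
$$Bn\cdot2a_j\cdot2\delta^2\varepsilon_j^2=c_0Bna_1/32.$$
Therefore $\mathcal V(\lambda)\ge c_0JBna_1/32$.

*Choice of parameters.* Let $Q=\lfloor T/B\rfloor\ge T/(2B)$ and $X=\alpha^2Q/d$. If $X<2$, take $J=1$, $n=Q$ and $a_1=\alpha/2$. This gives $\mathcal V(\lambda)\ge c\alpha T$.

If $X\ge2$, let $J$ be the largest integer with $2J\delta^{-4(J-1)}\le X$. Then $J\ge c\log(2+X)$. Take $n=\lfloor Q/J\rfloor\ge Q/(2J)$ and $a_1=\sqrt{d/n}$. The choice of $J$ ensures $a_J\le\alpha$. Hence
$$\mathcal V(\lambda)\ge cJB\sqrt{dn}\ge c\sqrt{dBT\log(2+X)} .$$
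Both cases imply the claim. ∎

*Proof of the lower bound in Theorem 1.* Taking $B=1$ and $\alpha=1/8$ gives
$$\mathcal V(\lambda)\ge\mathcal V(0)\ge c\min\{T,\sqrt{dT\Lambda}\}.\tag{4.8}$$
Next let $d^{-1/2}\le z\le1$. Take $\alpha=z/8\ge\sigma$ and $B=\min\{T,\max\{1,\lfloor\lambda/(6z)\rfloor\}\}$. Proposition 12 applies, and either $B=T$ or $B\ge\lambda/(12z)$. In both cases,
$$\mathcal V(\lambda)\ge czT\,\phi\big(z^3T/(\lambda d)\big).\tag{4.9}$$

- If $T\le\lambda d$, choose $z=1$ to get $cT$.
- If $\lambda d\le T\le\lambda d^{5/2}$, choose $z=(\lambda d/T)^{1/3}$ to get $c(\lambda d)^{1/3}T^{2/3}$.
- If $T\ge\lambda d^{5/2}$, choose $z=d^{-1/2}$ to get $c\,d^{3/4}\sqrt{\lambda T\log(2+T/(\lambda d^{5/2}))}$.

Averaging with (4.8) proves $\mathcal V(\lambda)\ge cG(\lambda)$. ∎

*Proof of the lower bound in Theorem 2.* Suppose $\mathbb EN_T\le S$ on every loss sequence. Then the worst-case regret is at least $\mathcal V(\lambda)-\lambda S$ for every $\lambda\ge0$. In particular, it is at least the right side of (4.8). Let $0<\eta<1$.

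If $S\le d^2$, take $z=\min\{1,\sqrt{d/S}\}$ and $\lambda=\eta zT/S$. The argument of $\phi$ in (4.9) is at most $1/\eta$. So the regret is at least $(c\sqrt\eta-\eta)zT$.

If $k=S/d^2\ge1$, take $z=d^{-1/2}$ and $\lambda=\eta zT\log(2+k)/(kS)$. The argument of $\phi$ is $k^2/(\eta\log(2+k))$, where $\phi$ is at least $c\sqrt\eta\log(2+k)/k$. So the regret is at least
$$(c\sqrt\eta-\eta)\,\frac{d^{3/2}T}S\log\Big(2+\frac S{d^2}\Big).$$
Choose $\eta$ to be a small universal constant, and average with (4.8). ∎

## AI disclosure

This paper was written by an AI system. It has not been refereed.
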